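# Contraction of switched networks in multiple weighted $L_p$ norms: local transaction coefficients and sharp dwell-time thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction analysis by multiple norms charges a transaction coefficient at every switch. In a network this coefficient can grow without bound with the number of nodes. We determine how much of the charge is real, for nonlinear networks with nearest-neighbour coupling whose matrix measures and coupling strengths are bounded in mode-dependent weighted $L_p$ norms. The worst-case amplification is bounded by an entropy–transport variational problem. Time-dependent linear networks with slightly larger coupling attain this bound up to a polynomial factor per switch. For two modes with contraction rate $c$ and coupling strength $M$, a dwell time independent of network size exists if $c>M(e^{h/2}-1)$, and in the worst case does not exist if $c<M(e^{h/2}-1)$. Here $h$, assumed finite, is the growth rate of the transaction coefficient localized to balls. For two distinct unweighted norms on graphs of bounded degree, such a dwell time exists for all $c,M>0$ if and only if the graphs have uniformly subexponential growth.

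## 1 Introduction

Incremental stability, the convergence of any two solutions towards each other, underlies entrainment, observer design and synchronization. Contraction theory establishes it by bounding a matrix measure of the Jacobian (Lohmiller & Slotine, 1998). The method extends to switched systems whose modes share a norm (di Bernardo, Liuzza & Russo, 2014).

Lu and di Bernardo (2016) allowed each mode its own norm. Their criterion, a counterpart of the average dwell-time theorem of Hespanha and Morse (1999), adds the logarithm of a *transaction coefficient* at each change of norm. Later work has treated mode-dependent dwell times (Yin, Jayawardhana & Trenn, 2023), the computation of multiple Lyapunov functions (Hafstein & Tanwani, 2023) and converse theorems (Della Rossa & Tanwani, 2024). These results concern a system of fixed dimension.

For large networks the criterion degenerates. If two modes on $m$ nodes contract at rate $c$ in the $L_p$ and $L_q$ norms, it requires a dwell time

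$$\tau>\frac{\theta\log m}{2c},\qquad \theta=\Big|\frac1p-\frac1q\Big|. \tag{1}$$

With weighted norms the requirement can grow much faster. Size-independent estimates are available when one norm serves throughout (Besselink & Knorn, 2018; Xie, Russo & Middleton, 2021). They do not tell us whether a larger network must really switch more slowly.

This paper answers that question for weighted $L_p$ norms and nearest-neighbour coupling of bounded strength. To realize two successive transaction coefficients, a perturbation must change its spatial distribution, and this takes time. We obtain three results.

- For arbitrary connected graphs, weights, exponents and switching times, one variational problem bounds the worst-case amplification from above and, with a bounded shift of its parameters, from below (Theorem 1).
- An explicit criterion replaces the transaction coefficients by local ones (Theorem 2). It gives the exact worst-case exponent in the limit of slow periodic switching, for any two weighted norms or finitely many unweighted ones (Theorem 3).
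- These results yield the threshold and the growth dichotomy stated in the abstract, and the sharp asymptotic dwell time on lattices (Section 5).

Several tools are borrowed. Conjugation by exponential weights is the method of Davies (1993). Subexponential growth is known to make the spectra of Laplacians independent of $p$ (Sturm, 1993; Bauer, Hua & Keller, 2013), and our sufficient conditions belong to that tradition. The passage from norms to entropy and transport follows ideas of Bobkov and Götze (1999) and Carlen and Cordero-Erausquin (2009). Binomial interpolation along paths appears in Gozlan, Roberto, Samson and Tetali (2014). To our knowledge, the two-sided formula and the exact thresholds are new.

## 2 Preliminaries

Consider the network

$$\dot x^i=f^i(x,t),\qquad x^i\in\mathbb R^n,\quad i=1,\dots,m, \tag{2}$$

with switching instants $t_0<t_1<\cdots\to\infty$, and put $\Delta_j=t_j-t_{j-1}$. The dependence on $t$ includes the switching signal.

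Fix a norm $\|\cdot\|$ on $\mathbb R^n$, and let $\|\cdot\|_p$ be the usual $p$-norm on $\mathbb R^m$. A *weighted norm* is

$$|x|=\big\|(\xi_i\|x^i\|)_{i=1}^m\big\|_p,\qquad \xi_i>0,\quad \gamma:=1/p\in[0,1].$$

The same symbol denotes its version for $n=1$ and the induced matrix norms. A vector $w\in\mathbb R^m$ acts by $(wx)^i=w_ix^i$. The transaction coefficient from $|\cdot|_a$ to $|\cdot|_b$ is $\sup_{x\ne0}|x|_b/|x|_a$.

The matrix measure $\mu(A)$ is the supremum, over unit vectors $y$, of the right derivative of $|y+\epsilon Ay|$ at $\epsilon=0$. It is subadditive. Solutions of $\dot z=A(t)z$ satisfy $|z(t)|\le e^{\int_0^t\mu(A)}|z(0)|$ (Coppel, 1965).

We use two hypotheses.

- $\mathcal H_1$: A convex set $C$ is forward invariant. On each $C\times[t_{j-1},t_j)$, both $f$ and $\partial f/\partial x$ are continuous and extend continuously to $t_j$.
- $\mathcal H_2$: For each $j\ge1$ there are a connected undirected graph on the nodes, with distance $d_j$, a weighted norm $|\cdot|_j$, and numbers $\alpha_j\in\mathbb R$, $M_j\ge0$. On $C\times[t_{j-1},t_j)$, the block matrix $A=\partial f/\partial x$ satisfies

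$$A_{il}=0\ \text{ if } d_j(i,l)>1,\qquad \mu_j(A)\le\alpha_j,\qquad |\tilde A|_j\le M_j. \tag{3}$$

Here $\tilde A_{il}=\|A_{il}\|$ for $i\ne l$, and $\tilde A_{ii}=0$. This is the off-diagonal part of the reduced matrix of Russo, di Bernardo and Sontag (2013). We call $M_j$ the *coupling strength*. It is measured in the mode's own norm. For unweighted norms one can take the maximum degree times a bound on the off-diagonal blocks.

**Definition 1.** System (2) is incrementally uniformly exponentially asymptotically stable ($\delta$UEAS) if there are $C_0,c_0>0$ such that $|x(t)-y(t)|\le C_0e^{-c_0(t-t')}|x(t')-y(t')|$ for all solutions in $C$ and all $t\ge t'\ge t_0$.

The difference $z=x-y$ satisfies

$$\dot z=A(t)z,\qquad A(t)=\int_0^1\frac{\partial f}{\partial x}(y+\epsilon z,t)\,d\epsilon. \tag{4}$$

Conditions (3) are convex in $A$, so they hold for $A(t)$.

For a random node $X$ with Shannon entropy $H(X)$, associate with a weighted norm the functionals

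$$F(X)=\gamma H(X)+\mathbb E\log\xi_X,\qquad U(X;z)=F(X)+\mathbb E\log\|z^X\|.$$

The Gibbs variational principle states that, for $z\neq0$,

$$\log|z|=\max_X U(X;z). \tag{5}$$

The maximizing law is proportional to $(\xi_i\|z^i\|)^p$. For $p=\infty$ a point mass attains the maximum.

Finally, let $\pi_s(r)=e^{-s}s^r/r!$, $\ell(y)=y\log y-y+1$, and

$$I_s(r)=\sup_{u\ge0}\{ur-s(e^u-1)\}.$$

For $s>0$, $I_s(r)$ vanishes if $r\le s$ and equals $s\ell(r/s)$ otherwise. Chernoff's bound gives $\pi_s(r)\le e^{-I_s(r)}$.

## 3 General contraction analysis by entropy and transport

The following three lemmas concern a single interval, written $[0,\Delta]$. We drop the index $j$ and put $s=M\Delta$. The first is a weighted Coppel inequality.

**Lemma 1.** Let $\psi(t)\in\mathbb R^m$ be continuously differentiable, and put $g_i=\max_{d(i,l)\le1}(e^{|\psi_i-\psi_l|}-1)$. If $\dot\psi_i+Mg_i\le b(t)$ for all $i$, with $b$ integrable, then every solution of (4) satisfies

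$$|e^{\psi(\Delta)}z(\Delta)|\le\exp\Big(\alpha\Delta+\int_0^\Delta b\Big)\,|e^{\psi(0)}z(0)|.$$

**Proof.** Rescaling the coordinates, we may assume $\xi_i=1$. The vector $y=e^\psi z$ satisfies $\dot y=(A+E+\operatorname{diag}\dot\psi)y$, where $E_{il}=(e^{\psi_i-\psi_l}-1)A_{il}$. By subadditivity and Coppel's inequality, it suffices to show that $\mu(E-M\operatorname{diag}g)\le0$. Note that

$$\|E_{il}\|\le\min(g_i,g_l)\tilde A_{il}\le g_i^{1-\gamma}g_l^{\gamma}\tilde A_{il}.$$

For $p=\infty$ this gives $\sum_l\|E_{il}\|\le Mg_i$, as required. For $p<\infty$, take a unit vector $y$ and put $v_i=g_i^\gamma\|y^i\|$. The right derivative defining the measure is at most

$$\sum_{i,l}v_i^{p-1}\tilde A_{il}v_l-M\sum_iv_i^p,$$

with the convention $0^0=1$. This is nonpositive by Hölder's inequality and $|\tilde A|\le M$. ∎

Next we show that moving a perturbation has a cost.

**Lemma 2.** Let $z$ be a nonzero solution of (4), and let $(\Gamma,B)$ be either of the following:

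(a) $\Gamma(r)=ur$ and $B=s(e^u-1)$, with $u\ge0$;

(b) $\Gamma(r)=I_{s+2}(r)$ and $B=2\log(s+2)$.

Then every random node $Y$ with $U(Y;z(\Delta))>-\infty$ can be coupled with a random node $X$ such that

$$U(Y;z(\Delta))\le U(X;z(0))+\alpha\Delta+B-\mathbb E\,\Gamma(d(X,Y)). \tag{6}$$

**Proof.** For $\chi\in\mathbb R^m$ put $\varphi_i=\min_l[\chi_l+\Gamma(d(i,l))]$. We first prove

$$|e^\varphi z(\Delta)|\le e^{\alpha\Delta+B}|e^\chi z(0)|. \tag{7}$$

In case (a), $\varphi\le\chi$ and $\varphi$ changes by at most $u$ along an edge. Lemma 1 with $\psi\equiv\varphi$ gives (7).

In case (b), define

$$W_i(r)=\max_{d(i,l)\le r}e^{\varphi_l},\qquad w_i(\lambda)=\sum_{r\ge0}\pi_\lambda(r)W_i(r).$$

Let $\bar r_i$ be the mean of the distribution $\pi_\lambda(r)W_i(r)/w_i$. Then $\partial_\lambda\log w_i=\bar r_i/\lambda-1$. If $l$ is adjacent to $i$, then $W_l(r)\le W_i(r+1)$ and $W_l(r+1)\ge W_i(r)$. Hence

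$$w_l\le\sum_r\frac r\lambda\pi_\lambda(r)W_i(r)=\frac{\bar r_i}{\lambda}w_i,$$

and, by Jensen's inequality,

$$w_l\ge\sum_r\frac{\lambda}{r+1}\pi_\lambda(r)W_i(r)\ge\frac{\lambda}{\bar r_i+1}w_i.$$

Take $\lambda(t)=1+M(\Delta-t)$ and $\psi(t)=\log w(\lambda(t))$. Then $g_i\le(\bar r_i+1)/\lambda-1$, so $\dot\psi_i+Mg_i\le M/\lambda$. Since $w(1)\ge e^\varphi$, Lemma 1 yields

$$|e^\varphi z(\Delta)|\le(s+1)e^{\alpha\Delta}|w(s+1)z(0)|.$$

Because $\Gamma$ is nondecreasing, $W_i(r)\le e^{\chi_i+\Gamma(r)}$. Moreover, $\pi_{s+1}(r)=e\big(\frac{s+1}{s+2}\big)^r\pi_{s+2}(r)$, so

$$\sum_r\pi_{s+1}(r)e^{I_{s+2}(r)}\le1+e\sum_{r>s+2}\Big(\frac{s+1}{s+2}\Big)^r\le s+3.$$

Thus $w(s+1)\le(s+3)e^\chi$. As $(s+1)(s+3)\le(s+2)^2$, this proves (7).

By (5) and (7), for every $\chi$,

$$U(Y;z(\Delta))-\alpha\Delta-B\le\max_X\{U(X;z(0))+\mathbb E\chi_X-\mathbb E\varphi_Y\}.$$

The law of $X$ ranges over the simplex on the support of $z(0)$. The expression in braces is continuous, concave in this law, and convex in $\chi$. By the minimax theorem (Sion, 1958), one law works for all $\chi$. By the duality theorem for the transportation problem, $\sup_\chi(\mathbb E\varphi_Y-\mathbb E\chi_X)$ is the minimum of $\mathbb E\,\Gamma(d(X,Y))$ over couplings. This proves (6). ∎

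The cost in case (b) is nearly attainable.

**Lemma 3.** Let $s\ge1$, and let $(X,Y)$ be any pair of random nodes. There is a continuous $m\times m$ matrix $A(t)$, with nonnegative off-diagonal entries and satisfying (3), such that every positive solution of $\dot z=A(t)z$ obeys

$$U(Y;z(\Delta))\ge U(X;z(0))+\alpha\Delta-\mathbb E\,I_{s-1}(d(X,Y))-3\log(s+2). \tag{8}$$

**Proof.** By rescaling the coordinates and time, and factoring out $e^{\alpha t}$, we may assume $\xi_i=1$, $\alpha=0$, $M=1$ and $\Delta=s$.

*A flow of probability.* Given $(X,Y)$, let $R=\max\{d(X,Y),\lfloor s\rfloor\}$. Choose nodes $X=i_0,i_1,\dots,i_R=Y$, consecutive ones being equal or adjacent. For $0<t<s$ put

$$b_r=\binom Rr\Big(\frac ts\Big)^r\Big(1-\frac ts\Big)^{R-r},\qquad \phi_r=\frac{(R-r)b_r}{s-t}=\frac{(r+1)b_{r+1}}t.$$

Then $\dot b_r=\phi_{r-1}-\phi_r$, with $\phi_{-1}=\phi_R=0$. Define

$$\nu_i=\mathbb E\sum_{r:\,i_r=i}b_r,\qquad \Phi_{il}=\mathbb E\sum_{r:\,i_r=l,\ i_{r+1}=i}\phi_r,$$

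and let $\Phi_i^{\rm in}=\sum_l\Phi_{il}$ and $\Phi_l^{\rm out}=\sum_i\Phi_{il}$. The law $\nu(t)$ joins that of $X$ to that of $Y$, and $\dot\nu=\Phi^{\rm in}-\Phi^{\rm out}$. Each of these entries is a polynomial in $t$ that is either positive on $(0,s)$ or identically zero.

*The mode.* Take $A=S-\mathrm{Id}$, where

$$S_{il}=\frac{\Phi_{il}}{(\Phi^{\rm in}_i)^{1-\gamma}(\Phi^{\rm out}_l)^{\gamma}},$$

and $S_{il}=0$ if $\Phi_{il}\equiv0$. Hölder's inequality for the measure $\Phi$ gives $|S|\le1$. Since $S$ is nonnegative, its off-diagonal part also has norm at most one, and (3) follows. The entries of $S$ are bounded ratios of powers of polynomials, so they extend continuously to $[0,s]$.

*The estimate.* Write $U(t)$ for $U$ evaluated at the law $\nu(t)$ and the vector $z(t)$. Summing over pairs with $\Phi_{il}>0$,

$$\dot U=\sum_{i,l}\Big[\gamma\Phi_{il}\log\frac{\nu_l}{\nu_i}+\Phi_{il}\log\frac{z_i}{z_l}+\nu_iS_{il}\frac{z_l}{z_i}\Big]-1.$$

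Apply $y\ge\Phi_{il}+\Phi_{il}\log(y/\Phi_{il})$ to the third term. The terms in $z$ cancel, leaving

$$\dot U\ge-\gamma\sum_l\nu_l\,\ell\Big(\frac{\Phi_l^{\rm out}}{\nu_l}\Big)-(1-\gamma)\sum_i\nu_i\,\ell\Big(\frac{\Phi_i^{\rm in}}{\nu_i}\Big).$$

By convexity of $\ell$, the two sums are at most

$$\mathbb E\sum_rb_r\,\ell\Big(\frac{R-r}{s-t}\Big)\quad\text{and}\quad\mathbb E\sum_rb_r\,\ell\Big(\frac rt\Big),$$

respectively. These have the same integral over $(0,s)$, by time reversal.

A binomial variable $N$ with mean $y$ satisfies $\mathbb E[N\log N]\le y\log(\mathbb EN^2/y)\le y\log(y+1)$. With $y=Rt/s$ this gives

$$\int_0^s\sum_rb_r\,\ell\Big(\frac rt\Big)dt\le s\ell\Big(\frac Rs\Big)+\int_0^R\log\Big(1+\frac1y\Big)dy\le s\ell\Big(\frac Rs\Big)+1+\log(1+R).$$

Write $d=d(X,Y)$. If $d\le s$, then $R=\lfloor s\rfloor$ and $s\ell(R/s)\le s-R\le1$. If $d>s$, then $R=d$, and with $u=\log(d/s)$ we have

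$$I_{s-1}(d)\ge I_s(d)+u,\qquad \log(1+d)\le\log(1+s)+u.$$

In both cases the integral is at most $I_{s-1}(d)+2+\log(1+s)$. Since $2+\log(1+s)\le3\log(s+2)$, we obtain (8). ∎

Now fix a number $J$ of intervals, their data in $\mathcal H_2$, and two further weighted norms $|\cdot|_0$ and $|\cdot|_{J+1}$. The *worst-case amplification* is

$$\mathcal G=\sup\frac{|x(t_J)-y(t_J)|_{J+1}}{|x(t_0)-y(t_0)|_0}.$$

The supremum is over all networks with these data, of any node dimension, and all pairs of distinct solutions in $C$. Put $s_j=M_j\Delta_j$ and

$$\mathcal V_\epsilon=\sup\Big\{\sum_{j=0}^J(F_{j+1}-F_j)(X_j)-\sum_{j=1}^J\mathbb E\,I_{s_j+\epsilon}\big(d_j(X_{j-1},X_j)\big)\Big\}, \tag{9}$$

where the supremum is over all random sequences of nodes $X_0,\dots,X_J$.

**Theorem 1.** Under $\mathcal H_{1,2}$, with $\mathcal E=3\sum_{j=1}^J\log(s_j+2)$,

$$\mathcal V_{-1}-\mathcal E\ \le\ \log\mathcal G-\sum_{j=1}^J\alpha_j\Delta_j\ \le\ \mathcal V_2+\mathcal E. \tag{10}$$

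The upper bound always holds. The lower bound holds when all $s_j\ge1$, even if $\mathcal G$ is restricted to time-dependent linear networks with scalar nodes.

**Proof.** For the upper bound, use (5) to choose $X_J$ with $U_{J+1}(X_J;z(t_J))=\log|z(t_J)|_{J+1}$. Work backwards through the intervals. At each switch use the identity $U_{j+1}=U_j+F_{j+1}-F_j$, and on each interval use Lemma 2(b) to obtain $X_{j-1}$ from $X_j$. The successive couplings can be joined into a Markov chain. Adding the inequalities and using $U_0(X_0;z(t_0))\le\log|z(t_0)|_0$ gives the bound.

For the lower bound, fix a random sequence. On the $j$th interval use the mode that Lemma 3 provides for $(X_{j-1},X_j)$. Let $\nu$ be the law of $X_0$, and let $\xi,\gamma$ be the parameters of $|\cdot|_0$. The positive initial vector $z_i=(\nu_i+\epsilon)^{\gamma}/\xi_i$ satisfies $U_0(X_0;z)-\log|z|_0\to0$ as $\epsilon\to0$. Add the inequalities (8), apply (5) at $t_J$, let $\epsilon\to0$, and take the supremum over sequences. ∎

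**Remark 1.** The maximum of $F_{j+1}-F_j$ is the logarithm of the transaction coefficient from $|\cdot|_j$ to $|\cdot|_{j+1}$. Deleting the transport costs from (9) therefore gives exactly the switching charge of Lu and di Bernardo (2016). With the costs included, little remains to improve. By the lower bound, networks with coupling strengths $M_j+3/\Delta_j$ attain the upper bound in (10) within the factor $\prod_j(s_j+5)^6$. This factor does not depend on the graphs, their size, the weights or the exponents.

**Remark 2.** If all norms have the same exponent, the entropies cancel. The supremum in (9) is then attained by a deterministic sequence. Given the distances, dynamic programming computes it in $O(Jm^2)$ operations.

## 4 Local transaction coefficients and staircase switching

Let $|\cdot|_{[0]}$ and $|\cdot|_{[1]}$ be weighted norms on a graph, ordered so that $\theta=\gamma_{[1]}-\gamma_{[0]}\ge0$. Put $\omega=\xi_{[1]}/\xi_{[0]}$ and

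$$D(X)=(F_{[1]}-F_{[0]})(X)=\theta H(X)+\mathbb E\log\omega_X.$$

**Definition 2.** With $B(i,r)$ the ball of radius $r$ about $i$, the *local* and *discounted* transaction coefficients of the pair are

$$\beta(r)=\max_i\frac{\|\omega\mathbf 1_{B(i,r)}\|_{1/\theta}}{\omega_i},\qquad Z(u)=\max_i\frac{\|\omega e^{-ud(i,\cdot)}\|_{1/\theta}}{\omega_i}.$$

Both are at least one. The value $Z(0)$ is the product of the two ordinary transaction coefficients. For unweighted norms, $\beta(r)=\max_i(\#B(i,r))^\theta$. Covering $B(i,r+r')$ by the balls of radius $r'$ centred in $B(i,r)$ gives the first inequality below, and splitting the graph into spheres gives the second:

$$\beta(r+r')\le\beta(r)\beta(r'),\qquad Z(u)\le\sum_{r\ge0}\beta(r)e^{-ur}. \tag{11}$$

**Lemma 4.** For any pair of random nodes and any $u\ge0$,

$$|D(Y)-D(X)|\le u\,\mathbb E\,d(X,Y)+\log Z(u).$$

If $d(X,Y)\le r$ almost surely, then $|D(Y)-D(X)|\le\log\beta(r)$.

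**Proof.** We have $D(Y)-D(X)\le\theta H(Y\mid X)+\mathbb E\log(\omega_Y/\omega_X)$. Conditionally on $X=i$, apply (5) with exponent $1/\theta$ to $\omega e^{-ud(i,\cdot)}$, or to $\omega\mathbf 1_{B(i,r)}$. Then exchange $X$ and $Y$. ∎

**Theorem 2.** Assume $\mathcal H_{1,2}$. Fix a weighted reference norm $|\cdot|_*$, and let $Z_j$ be the discounted coefficient between $|\cdot|_*$ and $|\cdot|_j$ on the $j$th graph. For any $u_j\ge0$ and $t>t'\ge t_0$, solutions in $C$ satisfy

$$|x(t)-y(t)|_*\le\prod_j\Big(Z_j(u_j)\,e^{[\alpha_j+M_j(e^{u_j}-1)]\Delta_j'}\Big)\,|x(t')-y(t')|_*. \tag{12}$$

Here $\Delta_j'$ is the length of $[t',t]\cap[t_{j-1},t_j]$, and the product is over those $j$ with $\Delta_j'>0$. In particular, (2) is $\delta$UEAS if this product is at most $C_0e^{-c_0(t-t')}$ for some $C_0,c_0>0$ and all $t>t'$.

**Proof.** It suffices to treat one subinterval $[0,\Delta]$. Choose $Y$ attaining (5) for $|z(\Delta)|_*$, and take $X$ from Lemma 2(a). Since $U_*-U_j=\pm D$,

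$$\log|z(\Delta)|_*\le U_*(X;z(0))+[\alpha+M(e^u-1)]\Delta+|D(Y)-D(X)|-u\,\mathbb E\,d(X,Y).$$

Now apply (5) and Lemma 4. ∎

**Remark 3.** The node norm $\|\cdot\|$ may also change with the mode. Each switch then contributes to (12) the transaction coefficient between the node norms, which does not depend on $m$.

We next construct time-invariant modes that show (12) to be sharp.

**Tree modes.** Fix a root $o$, a shortest-path tree rooted at $o$, and a random node $Y$ with law $\nu$. Let $\bar\nu_i$ be the probability that the tree path from $o$ to $Y$ contains $i$. Keep only the nodes with $\bar\nu_i>0$. Choose delays $\delta_i\ge1$ and put $\eta_i=\delta_i\bar\nu_i$. Define

$$(Py)_i=y_{\mathrm{parent}(i)},\qquad (Py)_o=0,\qquad Q=\operatorname{diag}(\delta)^{-1}(P-\mathrm{Id}).$$

Let $Q^*$ be the adjoint of $Q$ in $L_2(\eta)$.

The values of $\bar\nu$ at the children of a node $l$ sum to at most $\bar\nu_l$. Hence $Q$ has measure at most zero, and its off-diagonal part has norm at most one, in both $L_1(\eta)$ and $L_\infty$. By duality and Riesz–Thorin interpolation, applied to the semigroup and to the off-diagonal part, the same holds for $Q$ and $Q^*$ in every $L_p(\eta)$.

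In the coordinates $y=\xi\eta^{-\gamma}x$, a weighted norm on the tree becomes the norm of $L_p(\eta)$. Therefore, for $0\le M'\le M$, both

$$\dot y=(\alpha+M'Q)y\quad\text{(spreading)},\qquad \dot y=(\alpha+M'Q^*)y\quad\text{(gathering)}$$

satisfy (3), when completed by $\dot x_i=\alpha x_i$ off the tree.

Suppose that we spread in the norm $[0]$ and then gather in the norm $[1]$, each for time $\tau$ and with $\alpha=-c$. Put $\zeta_i=(e^{M'\tau Q})_{io}$. The two coordinate systems are related by $y_{[1]}=\omega\eta^{-\theta}y_{[0]}$, so the $(o,o)$ entry of the monodromy matrix is

$$e^{-2c\tau}\sum_i\zeta_i^2\Big(\frac{\eta_i}{\eta_o}\Big)^{1-\theta}\frac{\omega_i}{\omega_o}. \tag{13}$$

This matrix is nonnegative, so (13) is a lower bound for its spectral radius.

**Proposition 1.** Let $s=M\tau\ge1$. For every connected graph and pair of weighted norms, there are two time-invariant linear modes, satisfying (3) in the respective norms with $\alpha=-c$, whose alternation with dwell time $\tau$ has a Floquet multiplier of at least $e^{-2c\tau}\beta(\lfloor s/4\rfloor)/120$.

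**Proof.** Let $r=\lfloor s/4\rfloor$, and let $o$ attain the maximum defining $\beta(r)$. Let $\nu$ maximize $D$ among laws on $B(o,r)$, choosing a point mass if $\theta=0$. Then $\omega_i/\omega_o=\beta(r)\nu_i^\theta$ on the support of $\nu$.

Take $M'=M$, $\delta_o=s$, and $\delta_i=1+s\nu_i/(4\bar\nu_i)$ for $i\ne o$. Then $\eta_i/\eta_o\ge\nu_i/4$, so the sum in (13) is at least $\beta(r)(\mathbb E\zeta_Y)^2/4$.

The matrix $Q$ generates a chain that waits at $i$ for an exponential time of mean $\delta_i$ and then moves to the parent, or is killed if $i=o$. The number $\zeta_i$ is the probability that this chain, started at $i$, is at $o$ at time $s$. Started from $Y$, it reaches $o$ in mean time

$$\sum_{i\ne o}\eta_i\le r+s/4\le s/2.$$

It therefore arrives by time $s$ with probability at least $1/2$, and then stays until time $s$ with probability at least $e^{-1}$. Thus $\mathbb E\zeta_Y\ge1/(2e)$. Since $16e^2<120$, the claim follows. ∎

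We now pass to networks of unbounded size. Let $\mathcal F$ be a family of connected graphs, each carrying a pair of weighted norms. From here on, all modes of a network use the same graph. Write $\bar\beta$ and $\bar Z$ for the suprema of $\beta$ and $Z$ over $\mathcal F$, and assume

- $\mathcal H_3$: $\bar\beta(1)<\infty$.

This holds if the degrees, and the ratios $\omega_i/\omega_l$ along edges, are uniformly bounded. By (11) and Fekete's lemma,

$$h=\lim_{r\to\infty}\frac{\log\bar\beta(r)}r \tag{14}$$

exists and is finite. Moreover, $\bar\beta(r)\ge e^{hr}$, and $\bar Z(u)<\infty$ for $u>h$.

For $a\in[0,1]$, let $|\cdot|_{[a]}$ be the weighted norm with $F_{[a]}=F_{[0]}+aD$. Its weights are $\xi_{[0]}\omega^a$ and its reciprocal exponent is $\gamma_{[0]}+a\theta$. Any two weighted norms are the ends of such a *scale*. The unweighted norms form a single scale, with $a=1/p$.

Suppose that modes $k=1,\dots,K$ have norms $[a_k]$ and bounds $\alpha_k,M_k$. They are visited cyclically for times $\rho_kT$, where $\rho_k>0$ and $\sum_k\rho_k=1$. Let $\Lambda(T)$ be the supremum of $\limsup_{t\to\infty}t^{-1}\log|x(t)-y(t)|$ over all such networks on members of $\mathcal F$, and all pairs of distinct solutions in $C$.

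**Theorem 3.** Under $\mathcal H_{1,2,3}$, for norms on a common scale,

$$\lim_{T\to\infty}\Lambda(T)=\min_{0\le a\le1}\sum_{k=1}^K\rho_k\Big[\alpha_k+M_k\big(e^{h|a_k-a|}-1\big)\Big]. \tag{15}$$

The limit is unchanged if only time-invariant linear modes with scalar nodes are allowed.

**Proof.** Let $a$ attain the minimum, call its value $\Lambda_\infty$, and put $\epsilon_k=|a_k-a|$.

*Upper bound.* By Definition 2, the discounted coefficient between $[a]$ and $[a_k]$, evaluated at $\epsilon_ku$, equals $Z(u)^{\epsilon_k}$. Theorem 2 with reference norm $[a]$ gives, for $u>h$,

$$\Lambda(T)\le\sum_k\rho_k[\alpha_k+M_k(e^{u\epsilon_k}-1)]+\frac KT\log\bar Z(u).$$

Let $T\to\infty$ and then $u\downarrow h$.

*Choice of speeds.* If $h=0$, the modes $\dot x=\alpha_kx$ give the lower bound. Suppose that $h>0$. The point $a$ also minimizes the convex function in (15) over $\mathbb R$, so zero is a subgradient there. Hence there are numbers $v_k$ with $\sum_k\rho_kv_k=0$ and

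$$v_k=\operatorname{sign}(a-a_k)M_ke^{h\epsilon_k}\ \text{ if }a_k\ne a,\qquad |v_k|\le M_k\ \text{ if }a_k=a.$$

Put $v=\sum_k\rho_k|v_k|$ and $r_k=\lfloor T(v+\sum_{k'\le k}\rho_{k'}v_{k'})\rfloor$ for $k=0,\dots,K$. Then $r_K=r_0$ and $0\le r_k\le2vT$.

*Choice of tree.* Let $R=\lceil(2v+1)T\rceil$. Choose a member of $\mathcal F$ with $\beta(R)\ge e^{hR}/2$, and a maximizing centre $o$. Splitting $B(o,R)$ into spheres and using (5), we find a random node $Y$ at a fixed distance $R'\le R$ from $o$ with

$$D(Y)-D(o)\ge hR-\log(2R+2).$$

Let $Y_r$ be the ancestor of $Y$ at depth $r$ in a shortest-path tree. By (14), $\max_{r\le R}(\log\bar\beta(r)-hr)=o(T)$. Lemma 4 therefore gives, uniformly in $r\le R'$,

$$D(Y_r)-D(o)\le hr+o(T),\qquad D(Y)-D(Y_r)\le h(R'-r)+o(T).$$

Comparing these with the preceding inequality shows that

$$R'=R-o(T),\qquad D(Y_r)-D(o)=hr+o(T). \tag{16}$$

In particular, all $r_k\le R'$ for large $T$.

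*Choice of modes.* Use tree modes with unit delays and $M_k'=|v_k|e^{-h\epsilon_k}\le M_k$. Mode $k$ spreads if $v_k\ge0$ and gathers otherwise. At depth $r$, the measure $\eta$ is the law of $Y_r$. In the coordinates of mode $k$, we thus have $U_k(Y_r;x)=\mathbb E\log y(Y_r)$ for positive $x$. Furthermore,

$$(P^qy)(Y_{r+q})=y(Y_r),\qquad (P^{*q}y)(Y_r)=\mathbb E[y(Y_{r+q})\mid Y_r].$$

Entrywise, $e^{sQ}\ge\pi_s(q)P^q$, and likewise for the adjoints. By Jensen's inequality, $U_k(Y_{r_k};x)$ at the end of mode $k$ exceeds $U_k(Y_{r_{k-1}};x)$ at its start by at least

$$\alpha_k\rho_kT+\log\pi_{M_k'\rho_kT}(|r_k-r_{k-1}|).$$

By Stirling's formula this equals

$$\rho_kT\big[\alpha_k-h\epsilon_k|v_k|+|v_k|-M_k'\big]+o(T). \tag{17}$$

The formula also holds when $v_k=0$, since then $r_k=r_{k-1}$ and $M_k'=0$.

With $a_{K+1}=a_1$, the changes of norm in one period contribute

$$\sum_k(a_{k+1}-a_k)D(Y_{r_k})=\sum_k(a-a_k)\big[D(Y_{r_k})-D(Y_{r_{k-1}})\big].$$

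By (16) this is $T\sum_k\rho_kh\epsilon_k|v_k|+o(T)$. Add (17) over $k$ and use $|v_k|-M_k'=M_k(e^{h\epsilon_k}-1)$. It follows that $U_1(Y_{r_0};x)$ increases by at least $T\Lambda_\infty+o(T)$ in every period, with an error independent of the period. By (5), comparison with the zero solution gives $\Lambda(T)\ge\Lambda_\infty+o(1)$. ∎

## 5 Dwell times in large switched networks

Suppose that every mode contracts at rate $c>0$ in its own norm and has coupling strength $M>0$. Call $\tau$ *safe* for $\mathcal F$ if every such network on a member of $\mathcal F$ is $\delta$UEAS whenever all $\Delta_j\ge\tau$. Let $\tau^*$ be the infimum of the safe dwell times.

**Corollary 1.** Consider two weighted norms satisfying $\mathcal H_3$.

(i) If $c>M(e^{h/2}-1)$, choose $u>h$ with $c>M(e^{u/2}-1)$. Then every

$$\tau>\frac{\log\bar Z(u)}{2[c-M(e^{u/2}-1)]} \tag{18}$$

is safe. In the norm $[1/2]$, the rate and the overshoot are independent of the member of $\mathcal F$.

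(ii) If $c<M(e^{h/2}-1)$, no dwell time is safe, even for time-invariant linear modes and periodic switching.

**Proof.** For (i), apply (12) with reference norm $[1/2]$ and $u_j=u/2$. Each factor $Z_j$ is at most $\bar Z(u)^{1/2}$, and there are at most $(t-t')/\tau+2$ factors. For (ii), take $K=2$, $a_1=0$, $a_2=1$ and $\rho_1=\rho_2=1/2$ in Theorem 3. The limit is $-c+M(e^{h/2}-1)>0$. ∎

For graphs of uniformly bounded degree, let $\operatorname{Vol}(r)$ be the largest size of a ball of radius $r$ in $\mathcal F$, and let $h_0=\lim r^{-1}\log\operatorname{Vol}(r)$. The family has *uniformly subexponential growth* if $h_0=0$.

**Corollary 2.** Let each graph carry $K\ge2$ weighted norms, every pair satisfying $\mathcal H_3$. A safe dwell time exists for every $c,M>0$ if and only if $h=0$ for every pair. For unweighted norms with fixed distinct exponents, this holds if and only if $\mathcal F$ has uniformly subexponential growth.

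**Proof.** Necessity follows from Corollary 1(ii) with $c$ small. For sufficiency, take the first norm as reference in (12), and choose $u>0$ with $M(e^u-1)<c$. The discounted coefficients are bounded over $\mathcal F$, so a sufficiently large dwell time is safe. For unweighted norms, $h=\theta h_0$. ∎

**Remark 4.** The sufficiency of $h_0=0$ extends to other norms. Suppose that each mode contracts at rate $c$ in some norm lying between the unweighted $L_\infty$ and $L_1$ norms. Suppose also that (3) holds in $L_\infty$ with fixed $\alpha\ge0$ and $M$. Split $z(0)$ into its parts inside and outside $B(i,r)$. Use contraction for the first part, and Lemma 1 with $\psi=-d(i,\cdot)$ for the second. This gives

$$\|z^i(t)\|\le\big[\operatorname{Vol}(r)e^{-ct}+e^{(\alpha+2M)t-r}\big]\max_l\|z^l(0)\|.$$

For $r=\lceil(\alpha+2M+c)t\rceil$, the bracket is at most $C_1e^{-ct/2}$, with $C_1$ independent of the graph. Any dwell time above $2c^{-1}\log C_1$ is therefore safe.

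The following examples use two unweighted norms with $\theta>0$.

**Lattices.** For the family of all finite boxes in $\mathbb Z^N$, as $c/M\to0$,

$$\tau^*=\frac{N\theta}{2c}\Big(\log\frac Mc+\log\log\frac Mc+O(1)\Big), \tag{19}$$

where the constant depends only on $N$ and $\theta$.

To prove this, put $s=M\tau\ge1$ and $u=2\theta/s$. Summing over $\mathbb Z^N$ gives $\bar Z(u)\le\coth(1/s)^{N\theta}\le(1+s)^{N\theta}$. Since $s(e^{\theta/s}-1)<2$, condition (18) holds if

$$c\tau\ge\tfrac{N\theta}2\log(1+s)+2.$$

On the other hand, $\operatorname{Vol}(r)$ has order $r^N$. By Proposition 1, $\tau$ is unsafe if $c\tau<\frac{N\theta}2\log s-C_2$, for a constant $C_2$ depending on $N$ and $\theta$. Solving these two inequalities for $\tau$ gives (19).

**Trees.** On the complete binary tree of depth $R$, the bound (1) is asymptotically optimal as $R\to\infty$, provided $c<\frac12M\theta\log2$. Indeed, let $2c\tau=(1-\epsilon)\theta R\log2$, with $\epsilon>0$ so small that $M'=R/\tau\le M$. Take unit delays and $Y$ uniform on the leaves. Then (13) is at least $2^{\epsilon\theta R}\pi_R(R)^2$, which tends to infinity.

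**Exchange and averaging.** Let the node field $g(x^i,t)$ contract at rate $c$ in $\|\cdot\|$. Suppose that the network switches between

$$\dot x^i=g(x^i,t)+\sum_l(a_{il}x^l-a_{li}x^i)\qquad\text{and}\qquad \dot x^i=g(x^i,t)+\sum_lb_{il}(x^l-x^i).$$

The coefficients are nonnegative and supported on edges, with $\sum_ia_{il}\le M$ and $\sum_lb_{il}\le M$. The first mode satisfies (3) in $L_1$ and the second in $L_\infty$, both with $\alpha=-c$.

On square grids with $c=M=1$, (18) with $u=0.6$ shows that $\tau=1.9$ is safe at every size. For the family of all connected graphs of maximum degree at most $b+1$, where $b\ge2$, we have $h=\log b$. The threshold is then

$$c=M(\sqrt b-1).$$

It is exact within this model. The tree modes used in Corollary 1(ii) have the displayed form with $g=-cx^i$, apart from a leak at the root. Removing that leak can only increase their nonnegative monodromy matrix.

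## 6 Conclusions

For networks with nearest-neighbour coupling of bounded strength, the price of switching between weighted $L_p$ norms is governed by a balance between entropy, weights and transport. This balance gives two-sided bounds on the worst-case amplification. For norms on a common scale, it gives the exact slow-switching exponent. The growth of balls, and of the weight ratios within them, decides whether one dwell time can serve networks of every size.

The analysis assumes that all nodes switch at the same instants. It does not decide the equality case in Corollary 1. For three or more weighted norms that do not lie on a common scale, the general lower bound uses time-dependent modes, and we have no closed form for (9).

## References

Bauer, F., Hua, B., & Keller, M. (2013). On the $l^p$ spectrum of Laplacians on graphs. *Advances in Mathematics*, 248, 717–735.

Besselink, B., & Knorn, S. (2018). Scalable input-to-state stability for performance analysis of large-scale networks. *IEEE Control Systems Letters*, 2, 507–512.

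Bobkov, S. G., & Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163, 1–28.

Carlen, E. A., & Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 373–405.

Coppel, W. A. (1965). *Stability and Asymptotic Behavior of Differential Equations*. Heath.

Davies, E. B. (1993). Large deviations for heat kernels on graphs. *Journal of the London Mathematical Society*, 47, 65–72.

Della Rossa, M., & Tanwani, A. (2024). Converse Lyapunov results for stability of switched systems with average dwell-time. arXiv:2405.03560.

di Bernardo, M., Liuzza, D., & Russo, G. (2014). Contraction analysis for a class of nondifferentiable systems with applications to stability and network synchronization. *SIAM Journal on Control and Optimization*, 52, 3203–3227.

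Gozlan, N., Roberto, C., Samson, P.-M., & Tetali, P. (2014). Displacement convexity of entropy and related inequalities on graphs. *Probability Theory and Related Fields*, 160, 47–94.

Hafstein, S., & Tanwani, A. (2023). Linear programming based lower bounds on average dwell-time via multiple Lyapunov functions. arXiv:2303.17858.

Hespanha, J. P., & Morse, A. S. (1999). Stability of switched systems with average dwell-time. *Proceedings of the 38th IEEE Conference on Decision and Control*, 2655–2660.

Lohmiller, W., & Slotine, J.-J. E. (1998). On contraction analysis for non-linear systems. *Automatica*, 34, 683–696.

Lu, W., & di Bernardo, M. (2016). Contraction and incremental stability of switched Carathéodory systems using multiple norms. *Automatica*, 70, 1–8. arXiv:1502.06098.

Russo, G., di Bernardo, M., & Sontag, E. D. (2013). A contraction approach to the hierarchical analysis and design of networked systems. *IEEE Transactions on Automatic Control*, 58, 1328–1331.

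Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.

Sturm, K.-T. (1993). On the $L^p$-spectrum of uniformly elliptic operators on Riemannian manifolds. *Journal of Functional Analysis*, 118, 442–453.

Xie, S., Russo, G., & Middleton, R. H. (2021). Scalability in nonlinear network systems affected by delays and disturbances. *IEEE Transactions on Control of Network Systems*, 8, 1128–1138.

Yin, H., Jayawardhana, B., & Trenn, S. (2023). On contraction analysis of switched systems with mixed contracting-noncontracting modes via mode-dependent average dwell time. *IEEE Transactions on Automatic Control*, 68, 6409–6416.
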